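# On Subgraph-to-Subgraph Matching with an Arbitrary Remainder: The ssList Algorithm and List Recovery of the Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** In subgraph-subgraph matching, two graphs of order $n$ share a correlated core of $K$ vertices, which is to be located and aligned. We let the core be a correlated Bernoulli pair with unknown, arbitrary edge probabilities, and we let an adversary who has seen the core choose every other adjacency in both graphs. At any constant edge covariance, and for $K\ge n^{1-\alpha}$ with a small constant $\alpha$, our ssList algorithm uses $O(\log(2n/K))$ seeds and polynomial time to list $O(n^4/K^3)$ vertex pairs that include 99% of the true pairs. In particular, if the core is any fixed fraction of the vertices, a list of $O(n)$ pairs is found in polynomial time without seeds. No seedless method can use a list of smaller order, and the logarithmic dependence on $n/K$ is optimal unless planted cliques can be found in time $n^{o(\log n)}$. Under the matchability hypothesis of Meng et al., with a constant margin and $K=\Theta(n)$, we obtain the exact solution of the subgraph-subgraph matching problem in polynomial time.

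**MSC2020 subject classifications:** 05C60, 05C80, 68Q87, 90C22

## 1 Background and overview

Two networks often have only some of their members in common. Meng, Lou, Lin, Lyzinski and Fishkind [20] formulated the search for this common *core* as the subgraph-subgraph matching problem. They proved that its exact solution is the true core in a correlated Bernoulli model, and they proposed the Frank-Wolfe heuristic ssSGM, which uses *seeds*, i.e. true pairs known in advance. Huang, Song and Yang [14] found the information-theoretic rates for partially correlated Erdős–Rényi graphs. Neither paper proves that an efficient algorithm finds the core.

Computationally, most guarantees concern graphs that share all their vertices. Correlated Erdős–Rényi graphs can be matched in polynomial time above Otter's threshold [19], and Ding and Li [8] reach every constant correlation at polynomial average degree. For unknown inhomogeneous edge probabilities, the algorithm of [7] needs correlation tending to one. Partial overlap is treated in [17] for sparse Erdős–Rényi graphs. For arbitrary dense graphs, the additive approximation scheme of [2] takes time $n^{O(\log n)}$, and bounded VC dimension makes polynomial time possible [6].

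A further line of work asks how much of the input may depart from the model. Ameen and Hajek [1] study the information theory of corrupted vertices. Li [16] gives a polynomial-time algorithm for correlated Gaussian matrices in which a principal submatrix of order $o(n/\log^{20}n)$ is corrupted.

Here the core may be a small minority of the vertices, and we assume nothing about the rest of either graph, including the edges that join it to the core. This is in the spirit of semirandom planted problems [9] and list-decodable learning [5]. To our knowledge, no polynomial-time seedless guarantee was available in this setting, even for identical Erdős–Rényi cores.

**We make two contributions.** **The first** is the ssList algorithm of Section 3, with its guarantee, Theorem 1. From $O(\log(2n/K))$ seeds it produces a short list containing nearly all true pairs, with no knowledge of the edge probabilities. When $K=\Theta(n)$ the seeds can be guessed in polynomial time. Theorem 2 and Corollary 1 turn the list into exact recovery, which makes the matchability theorem of [20] algorithmic when its margin is constant. **The second** is Theorem 3, on the optimality of the list size and of the number of seeds.

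Several ingredients come from earlier work. That a constant number of guessed seeds can suffice is due to Ding and Li [8]. Our semidefinite relaxation is a version of the standard one for quadratic assignment [23]. The descent follows the energy arguments behind weak regularity and multicalibration [10, 13], and minimizing a norm to force a list to cover the truth appears in [15, 21]. The moment comparison in Lemma 6 adapts an idea of Bandeira and van Handel [3].

## 2 Subgraph-subgraph matching and list recovery

Let $G$ and $H$ be simple graphs. After padding the smaller one, both have vertex set $[n]=\{1,\dots,n\}$. Their adjacency matrices $A$ and $B$ have entry $1$ for an edge, $-1$ for a non-edge, and $0$ on the diagonal.

We write $\circ$ for the entrywise product, $J$ for the all-ones matrix, and $\mathbf 1_U$ for the indicator vector of $U$. For any array, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. The operator norm is $\|\cdot\|_{\rm op}$.

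The *subgraph-subgraph matching problem* asks for a bijection between $K$ vertices of $G$ and $K$ vertices of $H$ with the fewest adjacency disagreements. Equivalently, it minimizes $\|A-XBX^T\|^2$ over partial permutation matrices $X$ with $K$ ones.

### 2.1 The list recovery problem

Suppose there is a core $\Omega\subseteq[n]$ of size $K$ and a true injection $\phi:\Omega\to[n]$. The pairs $(i,\phi(i))$ are the *true pairs*. An arbitrary remainder may contain further copies of the core, so $\phi$ need not be identifiable. We therefore seek a short list $L\subseteq[n]\times[n]$ for which
$$\operatorname{miss}(L):=\{i\in\Omega:(i,\phi(i))\notin L\}$$
is small. Section 4.2 returns to exact recovery.

## 3 The ssList algorithm

The algorithm first uses the seeds to discard most vertex pairs. It then runs a ridge regression of $A$ on relaxed relabelings of $B$. Structure that many different relabelings reproduce can be fitted with small, diffuse coefficients. We will show that the noise in the core cannot be fitted in this way, so the list can be read off from the large coefficients.

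Fix an accuracy $\epsilon\in(0,1)$ and a sufficiently large absolute constant $C_0$. Let $h:=\lceil(C_0/\epsilon)^{400}\rceil$, let $t$ be the least positive integer with $h^{t-1}\ge(n/K)^{192}$, and put
$$s:=h^2t,\qquad \gamma:=h^{-t},\qquad \sigma:=\frac{\epsilon K^2}{16},\qquad \Lambda:=\frac{4n^2}{\sigma},\qquad \lambda:=\frac{\sigma^2}{8n^4},\qquad T:=\frac{8n^6}{\sigma^3}.$$
The number of seeds is $s=O_\epsilon(\log(2n/K))$. Also $T=2^{15}\epsilon^{-3}(n/K)^6$ and
$$h^{-2}(K/n)^{192}\le\gamma\le h^{-1}(K/n)^{192}.\tag{1}$$
Hence there is $\alpha=\alpha(\epsilon)\in(0,\frac1{10})$ such that, if $K\ge n^{1-\alpha}$ and $n$ is large,
$$3^s\le\sqrt n,\qquad \gamma\ge n^{-1/2},\qquad T\le n^{1/10}.\tag{2}$$
We assume (2) whenever the algorithm is run.

### 3.1 Key technical lemmas

The first subroutine scores pairs on successive groups of seeds. In each group it ignores the directions that are common among the remaining competitors.

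> **Algorithm 1: Candidate pairs**
>
> **Input:** $A$, $B$, and $s$ pairs of vertices, divided into $t$ groups of size $h^2$.
>
> 1. For $g\in[t]$, form the vectors $a_i^g:=h^{-1}(A_{ik})$ and $b_j^g:=h^{-1}(B_{jl})$, where $(k,l)$ runs through group $g$. Set $w^0_{ij}:=1$.
> 2. For $g=1,\dots,t$ and each $i$, let $P_i^g$ be the projection onto the eigenvectors of
> $$\frac{\sum_jw_{ij}^{g-1}\,b_j^g(b_j^g)^T}{\sum_jw_{ij}^{g-1}}$$
> with eigenvalue greater than $1/h$. Set
> $$\zeta_{ij}^g:=\langle(I-P_i^g)a_i^g,b_j^g\rangle,\qquad w_{ij}^g:=\tfrac12w_{ij}^{g-1}\big(h^{-1}+(\zeta_{ij}^g)^2\big).$$
>
> **Output:** $\mathcal C:=\{(i,j):w_{ij}^t\ge\gamma^{1/100}\}$.

Call a set $\mathcal C\subseteq[n]\times[n]$ *admissible* if both of the following hold.

- There are two partitions of $[n]$, each with at most $\sqrt n$ parts, such that $\mathcal C$ is a union of products of their parts.
- There are vectors $u_i,v_j$ of norm at most $1$ whose inner products $\langle u_i,v_j\rangle$ are nonnegative, sum to at most $\gamma n^2$, and are at least $\gamma^{1/100}$ on $\mathcal C$.

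**Lemma 1.** *For every input, the output of Algorithm 1 is admissible. Each $P_i^g$ has rank at most $h$ and depends on $i$ only through $a_i^1,\dots,a_i^{g-1}$.*

**Proof.** The vectors $a_i^g,b_j^g$ have norm at most $1$. The matrix in step 2 thus has trace at most $1$, which bounds the rank. By induction, $w^g_{ij}$ depends on $i$ and $j$ only through their first $g$ vectors. This gives the claim about $P_i^g$, and it gives partitions with at most $3^s$ parts.

The $w^{g-1}_{ij}$-weighted average over $j$ of $(\zeta^g_{ij})^2$ is at most $1/h$. Therefore $\sum_jw^g_{ij}\le h^{-1}\sum_jw^{g-1}_{ij}$, and $\sum_{i,j}w^t_{ij}\le\gamma n^2$.

Finally, let $f(x):=2^{-1/2}(h^{-1/2},\,x\otimes x)$. The vectors $u_i:=\bigotimes_gf((I-P_i^g)a_i^g)$ and $v_j:=\bigotimes_gf(b_j^g)$ have norm at most $1$ and inner product $w^t_{ij}$. ∎

Next we consider arrays $Z=(Z_{ij,kl})$, where $i,k$ are vertices of $G$ and $j,l$ are vertices of $H$. For $n\times n$ matrices $B,N,\Gamma$, define
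$$Z[B]_{ik}:=\sum_{j,l}Z_{ij,kl}B_{jl},\qquad Z^*[N]_{jl}:=\sum_{i,k}Z_{ij,kl}N_{ik},\qquad(\Gamma\circ Z)_{ij,kl}:=\Gamma_{ik}Z_{ij,kl}.$$
Then $\langle Z[B],N\rangle=\langle B,Z^*[N]\rangle$.

A *lifted matching on $\mathcal C$* is an entrywise nonnegative Gram array $Y_{ij,kl}=\langle x_{ij},x_{kl}\rangle$ with three properties:

- $x_{ij}=0$ for $(i,j)\notin\mathcal C$;
- vectors of distinct pairs that share a vertex of $G$ or of $H$ are orthogonal;
- all row and column sums of the matrix $(\|x_{ij}\|^2)$ are at most $1$.

These are semidefinite constraints. A partial permutation matrix $X$ supported on $\mathcal C$ gives the lifted matching $Y_{ij,kl}=X_{ij}X_{kl}$, for which $Y[B]=XBX^T$.

**Lemma 2.** *A lifted matching satisfies $\sum_{j,l}Y_{ij,kl}\le1$ and $\sum_{i,k}Y_{ij,kl}\le1$. Consequently $\|Y\|\le n$ and $\|Y[B]\|\le n$.*

**Proof.** The first sum is $\langle\sum_jx_{ij},\sum_lx_{kl}\rangle$, and both vectors have norm at most $1$ by orthogonality. The second sum is treated in the same way. Thus the entries of $Y$ lie in $[0,1]$ and sum to at most $n^2$, and the entries of $Y[B]$ lie in $[-1,1]$. ∎

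### 3.2 Fitting the lifted regression

We decrease the convex energy
$$\mathcal E(Z):=\|A-Z[B]\|^2+\Lambda\|Z\|^2.$$
Let $\mathcal G$ be the set of positive semidefinite $n\times n$ matrices with entries in $[0,1]$, and let $\mathfrak F$ be a family of admissible sets. A *direction* at $Z$ is either a lifted matching on a member of $\mathfrak F$, or an array $-\Gamma\circ Z$ with $\Gamma\in\mathcal G$. Directions of the second kind let the fit shrink on any set of vertices, including the unknown core.

The *gain* of a direction $Y$ is
$$\operatorname{gain}(Y):=\langle A-Z[B],Y[B]\rangle-\Lambda\langle Z,Y\rangle.$$
Maximizing the gain amounts to solving $|\mathfrak F|+1$ semidefinite programs.

> **Algorithm 2: ssList**
>
> **Input:** $A$, $B$, $K$, $\epsilon$, and either $s$ seeds or none.
>
> **Initialization:** With seeds, $\mathfrak F$ consists of the one set that Algorithm 1 computes from them. Without seeds, it consists of the sets computed from all $s$-tuples of pairs. Set $Z\leftarrow0$.
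>
> 1. Find a direction $Y$ whose gain is within $\sigma$ of the maximum.
> 2. If $\operatorname{gain}(Y)\ge\sigma$, set $Z\leftarrow Z+\lambda Y$ and return to step 1.
>
> **Output:** $L:=\big\{(i,j):\sum_{k,l}Z_{ij,kl}^2\ge\sigma^2/(\Lambda^2K^3)\big\}$.

A *mask* is a matrix
$$(\mathbf 1_U\mathbf 1_U^T)\circ(J-\Gamma_1)\circ\dots\circ(J-\Gamma_r),\qquad U\subseteq[n],\quad 0\le r\le T,\quad\Gamma_1,\dots,\Gamma_r\in\mathcal G.$$
An array is *simple* if it is a sum of at most $T$ terms $\lambda\,\Theta\circ Y$, where each $\Theta$ is a mask and each $Y$ is a lifted matching on some admissible set.

**Lemma 3.** *Algorithm 2 makes at most $T$ updates. Its final array is simple, every direction there has gain at most $2\sigma$, and $|L|\le2^{14}n^4/(\epsilon K)^3$.*

**Proof.** Initially $\mathcal E\le n^2$. As long as this holds, $\|Z[B]\|\le2n$ and $\Lambda\|Z\|^2\le n^2$. Together with Lemma 2 and $\Lambda\ge64$, this shows that every direction satisfies $\|Y[B]\|^2+\Lambda\|Y\|^2\le2\Lambda n^2$.

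An update therefore changes $\mathcal E$ by at most $-2\lambda\sigma+2\lambda^2\Lambda n^2=-\lambda\sigma$. So there are at most $n^2/(\lambda\sigma)=T$ updates. Each one adds a term or multiplies all existing terms by $J-\lambda\Gamma$, so $Z$ is simple. The bound on the gains follows from the stopping rule. Finally,
$$|L|\le\frac{n^2}{\Lambda}\cdot\frac{\Lambda^2K^3}{\sigma^2}=\frac{2^{14}n^4}{(\epsilon K)^3}.\qquad∎$$

Treating eigendecomposition and semidefinite programming as polynomial-time operations, as usual, the running time is $n^{O(1)}$ with seeds and $n^{2s+O(1)}$ without.

## 4 Consistency

### 4.1 The random graph model and the main recovery result

The core is a correlated Bernoulli pair as in [20]. Its parameters are numbers $p_{ik},\varrho_{ik}\in[0,1]$, one of each for every unordered pair of core vertices. The adjacencies $A_{ik}$ and $B_{\phi(i)\phi(k)}$ each equal $1$ with probability $p_{ik}$ and have correlation $\varrho_{ik}$. Different pairs are independent. The common mean and the covariance of the two adjacencies are
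$$\mu_{ik}:=2p_{ik}-1,\qquad c_{ik}:=4\varrho_{ik}p_{ik}(1-p_{ik}).$$
We put $\mu_{ii}=c_{ii}=0$, and $\operatorname{cov}(U):=\sum_{i,k\in U}c_{ik}$ for $U\subseteq\Omega$.

**Assumptions for Section 4:**

- The parameters $p_{ik},\varrho_{ik}$ are arbitrary and are unknown to the algorithm.
- Seeds, if any, are independent uniformly random true pairs.
- An adversary, possibly randomized, sees the core and the seeds. It then chooses all adjacencies of $G$ and $H$ with at least one endpoint outside the core, and it chooses the vertex labels.

Limits are taken as $n\to\infty$, uniformly over the parameters and the adversary. "With high probability" means with probability $1-o(1)$.

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and suppose $n^{1-\alpha(\epsilon)}\le K\le n$. The ssList algorithm returns a list with*
$$|L|\le\frac{2^{14}\,n^4}{(\epsilon K)^3}\qquad\text{and}\qquad\operatorname{cov}(\operatorname{miss}(L))\le\epsilon K^2$$

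*(a) with probability at least $1-\epsilon-o(1)$, in polynomial time, from $O_\epsilon(\log(2n/K))$ seeds;*

*(b) with high probability, in time $n^{O_\epsilon(\log(2n/K))}$, from no seeds.*

If $c_{ik}\ge c>0$ for all $i\ne k$, the list therefore misses at most $K\sqrt{\epsilon/c}+1$ true pairs. For $K=\Theta(n)$, part (b) takes polynomial time and lists $O(n)$ pairs.

The theorem rests on two lemmas. The key one is a Bessel-type inequality: a simple array can pick up independent noise only in proportion to its Euclidean norm. It holds for all simple arrays at once, so it does not matter how the algorithm or the adversary reacts to the noise.

**Lemma 4.** *Assume (2). Let $N$ be a symmetric $n\times n$ matrix with zero diagonal whose entries above the diagonal are independent, centered and bounded by $2$ in absolute value. There is an absolute constant $C_1$ such that, with high probability, every simple array $Z$ satisfies*
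$$\|Z^*[N]\|\le2\|Z\|+C_1T\gamma^{1/24}n.$$

For the second lemma, let $c_i:=K^{-1}\sum_{k\in\Omega}c_{ik}$, and let $c_i^g$ be the average of $c_{ik}$ over the seeds $k$ in group $g$. Call a tuple of seeds *representative* if its members are distinct and
$$\sum_{i\in\Omega}\sum_{g\in[t]}|c_i^g-c_i|\le tK/\sqrt h.$$

**Lemma 5.** *Under the hypotheses of Theorem 1, random seeds are representative with probability at least $1-\epsilon-o(1)$. For any fixed representative tuple, with high probability the output $\mathcal C$ of Algorithm 1 satisfies*
$$\sum_{i\in\operatorname{miss}(\mathcal C)}c_i\le\epsilon K/4.$$

Lemma 4 is proved in Appendix A and Lemma 5 in Appendix B.

**Proof of Theorem 1.** Lemma 3 gives the running time and the list size. All notions in Section 3 are invariant under relabeling, so we may take $\Omega=[K]$ and $\phi(i)=i$.

By Lemma 5, with the stated probability $\mathfrak F$ contains a set $\mathcal C$ satisfying the conclusion of that lemma. In (b), use any one fixed representative tuple.

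Let $N:=(A+B)/2-\mu$ on $\Omega\times\Omega$ and $N:=0$ elsewhere. We may assume the conclusion of Lemma 4 for this $N$. A subscript $U$ will mean that a sum is restricted to $U\times U$. By Hoeffding's inequality and a union bound over $2^K$ sets, we may also assume that
$$\langle A,B\rangle_U-\|\mu\|_U^2\ge\operatorname{cov}(U)-\sigma\qquad\text{for all }U\subseteq\Omega.\tag{3}$$

Let $Z$ be the final array, and set
$$M:=Z[B],\qquad U:=\operatorname{miss}(L)\setminus\operatorname{miss}(\mathcal C),\qquad Z_U:=(\mathbf 1_U\mathbf 1_U^T)\circ Z,\qquad z:=\|Z_U\|.$$
The identity matching on $U$ is supported on $\mathcal C$, so its lift is a direction. So is $-Z_U$. Lemma 3 gives
$$\langle A-M,B\rangle_U-\Lambda\sum_{i,k\in U}Z_{ii,kk}\le2\sigma,\qquad-\langle A-M,M\rangle_U+\Lambda z^2\le2\sigma.$$
For $i\in U$ we have $(i,i)\notin L$, so $\sum_{k\in U}Z_{ii,kk}\le\sigma/(\Lambda K)$ by Cauchy–Schwarz. Adding the two inequalities yields
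$$\langle A-M,B-M\rangle_U+\Lambda z^2\le5\sigma.\tag{4}$$

Expanding the product gives
$$\langle A-M,B-M\rangle_U=\|\mu-M\|_U^2+\big(\langle A,B\rangle_U-\|\mu\|_U^2\big)-2\langle M,N\rangle_U.\tag{5}$$
The first term on the right is nonnegative, which is why the means never have to be estimated. The second is bounded below in (3). For the third, $Z_U$ is simple and $\|B\|\le n$, so Lemma 4 gives
$$2\langle M,N\rangle_U=2\langle B,Z_U^*[N]\rangle\le4nz+2C_1T\gamma^{1/24}n^2\le4nz+\sigma.$$
In the last step, (1) bounds the error term by $2^{16}C_1\epsilon^{-3}h^{-1/24}K^2$, which is at most $\sigma$ when $C_0$ is large.

Combining these bounds with (4) and (5),
$$\operatorname{cov}(U)\le7\sigma+4nz-\Lambda z^2\le7\sigma+\frac{4n^2}{\Lambda}=\frac{\epsilon K^2}{2}.$$
All covariances are nonnegative, so
$$\operatorname{cov}(\operatorname{miss}(L))\le\operatorname{cov}(U)+2K\sum_{i\in\operatorname{miss}(\mathcal C)}c_i\le\epsilon K^2.\qquad∎$$

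### 4.2 Exact recovery

In this subsection, pairs containing a padding vertex are discarded. Define
$$F(i,j):=\frac1K\sum_{k\in\Omega}A_{ik}B_{j\phi(k)}.$$
Call the graphs *$(\theta,\delta)$-separated* if $F\ge\theta+\delta$ on the true pairs and $F\le\theta-\delta$ on all other pairs. This condition does not involve edges between non-core vertices.

**Theorem 2.** *Fix $c,\delta\in(0,1)$, and let $K\le n$ be arbitrary. Suppose that $c_{ik}\ge c$ for all $i\ne k$ and that the adversary does not see the seeds. There is a polynomial-time algorithm, given $\theta$ and $O_{c,\delta}(\log(2n/K))$ seeds, that returns exactly the true pairs whenever the graphs are $(\theta,\delta)$-separated, except on an event of probability at most $\delta+o(1)$.*

**Proof.** Let $\epsilon:=c\delta^2/100$. If $K\ge n^{1-\alpha(\epsilon)}$, compute $L$ by Theorem 1(a). Otherwise let $L$ contain all pairs. In both cases $|L|\le K(2n/K)^{C}$ for some $C=C(c,\delta)$. With probability at least $1-\delta/2-o(1)$, the list misses at most $\delta K/8$ true pairs.

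Estimate $F$ by its average over $s'$ fresh seeds, and let $L'$ consist of the pairs in $L$ whose estimate exceeds $\theta$. By Hoeffding's inequality, each pair is misclassified with probability at most $e^{-s'\delta^2/2}$. For a suitable $s'=O_{c,\delta}(\log(2n/K))$, the expected number of misclassified pairs is at most $\delta^2K/16$. So, with probability at least $1-\delta/2$, there are at most $\delta K/8$ of them.

Then $L'$ differs from the set of true pairs in at most $\delta K/4$ elements. Hence $K^{-1}\sum_{(k,l)\in L'}A_{ik}B_{jl}$ is within $\delta/4$ of $F(i,j)$ for every pair $(i,j)$. Return the pairs for which it exceeds $\theta$. ∎

In the model of [20] there is no adversary. The adjacencies outside the core are independent, and all edge probabilities lie in $[q,1-q]$. Theorem 1 of [20] implies that if $\varrho_{ik}\ge(1-2q)^2+\epsilon_0$ and $\epsilon_0^2K/\log n\to\infty$, then with high probability $\phi$ is the unique solution of the subgraph-subgraph matching problem.

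**Corollary 1.** *Under these hypotheses, with $q$ and $\epsilon_0$ fixed, that solution can be computed with high probability, without seeds, in time $n^{O(\log(2n/K))}$. This is polynomial when $K=\Theta(n)$.*

**Proof.** We have $c_{ik}\ge4q(1-q)\epsilon_0$. Each $KF(i,j)$ is a sum of independent bounded terms, at most two of which vanish identically. The other terms have mean $\mu_{ik}^2+\varrho_{ik}(1-\mu_{ik}^2)\ge\varrho_{ik}$ for a true pair, and mean at most $(1-2q)^2$ otherwise. By Hoeffding's inequality, the graphs are separated with high probability, with $\theta=(1-2q)^2+\epsilon_0/2$ and $\delta=\epsilon_0/4$.

Follow the proof of Theorem 2, using Theorem 1(b) and trying every $s'$-tuple of pairs as the fresh seeds. With high probability some tuple produces $\phi$. Among the outputs that are matchings of size $K$, return one with the fewest disagreements. ∎

### 4.3 Optimality

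**Theorem 3.**

*(a) Let $n^{9/10}\le K\le n$, with $n$ large. Suppose a seedless procedure, of any running time, lists at most $\ell$ pairs and achieves $\operatorname{cov}(\operatorname{miss}(L))\le K^2/4$ with probability at least $1/2$ on every instance of the model of Section 4.1. Then $\ell\ge2^{-17}n^4/K^3$.*

*(b) Suppose Theorem 2 holds with $f(n/K)$ seeds, where $f(x)=o(\log x)$. Then for each fixed $a\in(0,\frac12)$, a clique of order $\lceil n^a\rceil$ planted in $G(n,\frac12)$ can be found with probability at least $1/2$ in time $n^{o(\log n)}$.*

The proof is in Appendix C. The conclusion of (b) would contradict the Strongish Planted Clique Hypothesis of [18].

## 5 Discussion, future work

A dense correlated core of linear size can be list-recovered in polynomial time, whatever its edge probabilities and whatever surrounds it. A condition such as $\varrho_{ik}>(1-2q)^2$ is needed in our argument only to single out one answer from the list.

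The authors of [20] ask how *pre-seeds*, which are core vertices of unknown alignment, compare with seeds. Suppose that, in the setting of Corollary 1, the same $r$ random core vertices are marked in both graphs. They induce an instance with $K=n=r$, which the corollary aligns in polynomial time with probability tending to one as $r$ grows. Such pre-seeds can therefore replace seeds. We have not treated pre-seeds marked independently in the two graphs.

Three limitations remain. First, our constants are far too large for practice, and we report no experiments. Second, Theorem 1 is informative only when the average covariance is bounded away from zero, so it does not cover sparse cores. Third, Theorem 3(b) uses polynomially small cores. It does not show that the exponent of the running time must grow as a fixed fraction $K/n$ decreases, although the low-degree bounds of [4] for a related model point in that direction.

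## Appendix A: The proof of Lemma 4

Throughout this appendix, $C$ denotes absolute constants, and
$$\beta:=\gamma^{1/2},\qquad\tau:=\gamma^{1/4},\qquad\eta:=\gamma^{1/100}.$$

**Preliminaries.** Let $\Xi_r$ be an $r\times r$ matrix of independent standard Gaussians. We use three standard facts [22, Chapters 4 and 6].

- *Decoupling.* If the $X_e$ are independent and centered, $X'$ is an independent copy of $X$, and the $u_{ef}$ lie in a normed space, then
$$\mathbb E\Big\|\sum_{e\ne f}X_eX_fu_{ef}\Big\|\le4\,\mathbb E\Big\|\sum_{e,f}X_eX'_fu_{ef}\Big\|.$$
- *Gaussian comparison.* If an $n\times n$ matrix $X$ has independent centered entries bounded by $2$, then $\mathbb E\,\nu(X)\le C\,\mathbb E\,\nu(\Xi_n)$ for every seminorm $\nu$. This follows from symmetrization and contraction.
- *Moments.* $\mathbb E\|\Xi_r\|_{\rm op}^{2p}\le(C(r+p))^p$.

**Lemma 6.** *Let $N$ be as in Lemma 4, and let $\Theta,\Theta'$ be fixed symmetric matrices with entries in $[0,1]$. Let $\kappa$ be a fixed matrix with entries in $[-1,1]$ and $\sum_{i'}\kappa_{ii'}^2\le\beta n$ for all $i$. Define*
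$$\mathcal T_{(i,i'),(k,k')}:=\kappa_{ii'}\kappa_{kk'}\,(\Theta\circ N)_{ik}\,(\Theta'\circ N)_{i'k'}\,\mathbf 1[(i,k)\ne(i',k')].$$
*Then $\mathbb E\|\mathcal T\|_{\rm op}\le C\beta^{1/4}n$.*

**Proof.** The entries with $(i',k')=(k,i)$ form a weighted permutation matrix of norm at most $4$. All other nonzero entries involve two distinct unordered pairs, so decoupling applies to them.

After decoupling, split each of the two independent matrices into its upper and lower triangles, and apply Gaussian comparison to each matrix in turn. With $D$ the diagonal matrix of the $\kappa_{ii'}$, and $\Xi,\Xi'$ independent copies of $\Xi_n$, this gives
$$\mathbb E\|\mathcal T\|_{\rm op}\le4+C\,\mathbb E\|D(\Xi\otimes\Xi')D\|_{\rm op}.$$

Let $E:=\{(i,i'):|\kappa_{ii'}|>\beta^{1/4}\}$. Each $i$ has at most $\Delta:=\lceil\beta^{1/2}n\rceil$ partners $i'$ in $E$. If $S$ is the principal submatrix of $\Xi\otimes\Xi'$ indexed by $E$, then
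$$\|D(\Xi\otimes\Xi')D\|_{\rm op}\le2\beta^{1/4}\|\Xi\|_{\rm op}\|\Xi'\|_{\rm op}+\|S\|_{\rm op}.$$
It remains to bound $\mathbb E\|S\|_{\rm op}$. With subscripts taken modulo $p$,
$$\mathbb E\operatorname{tr}(SS^T)^p=\sum_{(i_r,i'_r),(k_r,k'_r)\in E}\ \mathbb E\prod_{r=1}^p\Xi_{i_rk_r}\Xi_{i_{r+1}k_r}\cdot\mathbb E\prod_{r=1}^p\Xi'_{i'_rk'_r}\Xi'_{i'_{r+1}k'_r}.$$
All these expectations are nonnegative. Fix the unprimed indices. By Wick's formula, the primed expectation counts the pairings of its $2p$ factors in which paired factors have equal indices.

A given pairing divides the primed indices into classes that must be constant, and each class has at most $\Delta$ possible values. In the same expansion of $\mathbb E\operatorname{tr}(\Xi_\Delta\Xi_\Delta^T)^p$, each class has exactly $\Delta$ values. Therefore
$$\mathbb E\operatorname{tr}(SS^T)^p\le\mathbb E\operatorname{tr}(\Xi_n\Xi_n^T)^p\cdot\mathbb E\operatorname{tr}(\Xi_\Delta\Xi_\Delta^T)^p\le n^2\big(C(n+p)(\Delta+p)\big)^p.$$
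Take $p=\lceil\log n\rceil$, which is at most $\Delta$ by (2). Then $\mathbb E\|S\|_{\rm op}\le C\sqrt{n\Delta}\le C\beta^{1/4}n$. ∎

**Proof of Lemma 4.** Consider a lifted matching $Y$ on an admissible set, with Gram vectors $x_{ij}$. Call a vector *heavy* if $\|x_{ij}\|^2>\tau$, and *light* otherwise.

The *heavy part* $Y^\sharp$ is obtained by replacing the light vectors by zero. It is a lifted matching on a *thin* set, meaning a set with at most $1/\tau$ pairs in each row and column.

A *light piece* is an array $\langle x'_{ij},x''_{kl}\rangle$, where $x'$ and $x''$ are obtained from $x$ by replacing some vectors by zero, and every vector of $x'$ is light. Then $Y-Y^\sharp$ is the sum of a light piece and the transpose of a light piece.

We show that, with high probability, the following two bounds hold for all masks $\Theta,\Theta'$. For every light piece $Y$ on an admissible set,
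$$\|Y^*[\Theta\circ N]\|^2\le C\gamma^{1/12}n^2.\tag{6}$$
For all lifted matchings $Y,Y'$ on thin sets,
$$\Big|\sum_{(i,k)\ne(i',k')}(\Theta\circ N)_{ik}(\Theta'\circ N)_{i'k'}\sum_{j,l}Y_{ij,kl}Y'_{i'j,k'l}\Big|\le C\gamma^{1/12}n^2.\tag{7}$$
In Steps 1 and 2 the supporting sets are fixed, and $\Theta,\Theta'$ are fixed symmetric matrices with entries in $[0,1]$. We bound the expected supremum over $Y$ and $Y'$.

*Step 1: light pieces.* Fix an admissible $\mathcal C$ and vectors $u_i,v_j$ witnessing its admissibility. Let $\Pi$ project onto the eigenvectors of $n^{-1}\sum_iu_iu_i^T$ with eigenvalue greater than $\beta$. Put
$$\tilde u_i:=(I-\Pi)u_i,\qquad\kappa_{ii'}:=\langle\tilde u_i,\tilde u_{i'}\rangle.$$
Then $\sum_{i'}\kappa_{ii'}^2\le\beta n$. Also
$$\beta\sum_j\|\Pi v_j\|^2\le\frac1n\sum_{i,j}\langle u_i,v_j\rangle^2\le\gamma n.$$
So the set $J_0:=\{j:\|\Pi v_j\|>\eta/2\}$ has at most $4\beta\eta^{-2}n$ elements. For $(i,j)\in\mathcal C$ with $j\notin J_0$, we have $\langle\tilde u_i,v_j\rangle\ge\eta/2$.

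Let $Y_{ij,kl}=\langle x'_{ij},x''_{kl}\rangle$ be a light piece on $\mathcal C$, and let $R:=Y^*[\Theta\circ N]$. By Lemma 2, $|R_{jl}|\le2$. The entries with $j$ or $l$ in $J_0$ thus contribute at most $32\beta\eta^{-2}n^2$ to $\|R\|^2$.

For $(i,j)\in\mathcal C$ with $j\notin J_0$, let $y'_{ij}$ and $y''_{ij}$ be $x'_{ij}$ and $x''_{ij}$ divided by $\langle\tilde u_i,v_j\rangle$. For all other pairs let them be zero. For $j,l\notin J_0$,
$$R_{jl}=\Big\langle v_j\otimes v_l,\ \sum_{i,k}(\Theta\circ N)_{ik}\langle y'_{ij},y''_{kl}\rangle\,\tilde u_i\otimes\tilde u_k\Big\rangle.$$
Define $X'_{ii'}:=\sum_jy'_{ij}\otimes y'_{i'j}$, and define $X''$ likewise from $y''$. Cauchy–Schwarz gives
$$\sum_{j,l\notin J_0}R_{jl}^2\le\sum_{i,i',k,k'}\kappa_{ii'}\kappa_{kk'}(\Theta\circ N)_{ik}(\Theta\circ N)_{i'k'}\langle X'_{ii'},X''_{kk'}\rangle.\tag{8}$$

The summands of $X'_{ii'}$ are orthogonal, so
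$$\sum_{i,i'}\|X'_{ii'}\|^2\le16\eta^{-4}\sum_j\Big(\sum_i\|x'_{ij}\|^2\Big)^2\le16\eta^{-4}n.$$
The same holds for $X''$. The terms of (8) with $(i,k)\ne(i',k')$ therefore total at most $16\eta^{-4}n\|\mathcal T\|_{\rm op}$, with $\mathcal T$ as in Lemma 6 and $\Theta'=\Theta$.

The remaining terms total at most $64\eta^{-4}\|Y\|^2$. The entries of $Y$ lie in $[0,\sqrt\tau]$ and sum to at most $n^2$, so $\|Y\|^2\le\sqrt\tau\,n^2$. By Lemma 6,
$$\mathbb E\sup_Y\|R\|^2\le C\big(\beta\eta^{-2}+\beta^{1/4}\eta^{-4}+\tau^{1/2}\eta^{-4}\big)n^2\le C\gamma^{1/12}n^2,$$
since $\frac18-\frac1{25}>\frac1{12}$.

*Step 2: thin sets.* Fix two thin sets. Let $\kappa_{ii'}=1$ if some $j$ has $(i,j)$ in the first set and $(i',j)$ in the second, and let $\kappa_{ii'}=0$ otherwise. By (2), each row of $\kappa$ has at most $\tau^{-2}\le\beta n$ ones.

Let $Y,Y'$ have Gram vectors $x_{ij},x'_{ij}$, and put $X_{ii'}:=\sum_jx_{ij}\otimes x'_{i'j}$. The inner sum in (7) equals $\langle X_{ii'},X_{kk'}\rangle$. Here $X_{ii'}=0$ unless $\kappa_{ii'}=1$, and $\sum_{i,i'}\|X_{ii'}\|^2\le n$ as in Step 1.

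The left side of (7) is thus at most $n\|\mathcal T\|_{\rm op}$. By Lemma 6, its supremum over $Y,Y'$ has expectation at most $C\gamma^{1/8}n^2$.

*Step 3: uniformity.* By Lemma 2, the left sides of (6) and (7) both have the form $|\langle\Theta\circ N,Q(\Theta'\circ N)\rangle|$, where $Q$ is a nonnegative $n^2\times n^2$ matrix with row and column sums at most $1$. Changing one symmetric pair of entries of $N$ changes such an expression by at most $32$, and hence changes each supremum by at most $32$.

By the bounded differences inequality [12] and (2), each supremum exceeds its expectation by $\gamma^{1/12}n^2$ with probability at most
$$\exp(-\gamma^{1/6}n^2/256)\le\exp(-n^{23/12}/256).\tag{9}$$

There are at most $(2n)^n$ admissible sets, and at most $(n+1)^{n/\tau}=\exp(O(n^{9/8}\log n))$ thin sets.

To discretize the masks, apply the Johnson–Lindenstrauss lemma [11] to the Gram vectors of a matrix in $\mathcal G$, with target dimension $O(\sqrt n\log n)$. Round the coordinates to multiples of $1/n$, and clip the resulting inner products to $[0,1]$. This shows that $\mathcal G$ has an entrywise $n^{-1/4}$-net of size $\exp(O(n^{3/2}\log^2n))$.

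Since $T\le n^{1/10}$, the masks have an entrywise $n^{-3/20}$-net of size $\exp(O(n^{8/5}\log^2n))$, consisting of symmetric matrices with entries in $[0,1]$. Passing to this net changes the left sides of (6) and (7) by at most $8n^{2-3/20}\le8\gamma^{1/12}n^2$. A union bound using (9) now proves (6) and (7).

*Step 4: conclusion.* Let $Z=\sum_r\lambda\,\Theta_r\circ Y_r$ be simple, and put $Z^\sharp:=\sum_r\lambda\,\Theta_r\circ Y_r^\sharp$. Then $0\le Z^\sharp\le Z$ entrywise. Because $\Theta_r\circ N$ is symmetric, (6) also holds for transposes of light pieces. As $\lambda\le1$, it follows that
$$\|(Z-Z^\sharp)^*[N]\|\le CT\gamma^{1/24}n.$$
Expand $\|(Z^\sharp)^*[N]\|^2$ as a sum over $(i,k)$ and $(i',k')$. The terms with $(i,k)=(i',k')$ total at most $4\|Z^\sharp\|^2\le4\|Z\|^2$. By (7), the others total at most $CT^2\gamma^{1/12}n^2$. Taking square roots and applying the triangle inequality proves the lemma. ∎

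## Appendix B: Proof of Lemma 5

For random seeds, $c_i^g$ has mean $c_i$ and variance at most $h^{-2}$. So $\mathbb E\sum_{i,g}|c_i^g-c_i|\le tK/h$. By Markov's inequality, the seeds fail to be representative with probability at most $h^{-1/2}+s^2/K\le\epsilon+o(1)$.

Now fix a representative tuple, and again take $\phi(i)=i$. Below, $i$ ranges over the core vertices that are not seeds. The pairs $(a_i^g,b_i^g)$ depend only on the core and are independent over $i$ and $g$. Write
$$a_i^g=m_i^g+\xi_i^g,\qquad b_i^g=m_i^g+\chi_i^g,$$
where $m_i^g$ is the common mean. Dropping indices,
$$\langle Pa,Pb\rangle=\|Pm\|^2+\langle P\xi,Pb\rangle+\langle Pm,P\chi\rangle\le\|m\|^2+\|P\xi\|+\|P\chi\|.$$
With $e_i^g:=\langle a_i^g,b_i^g\rangle-\|m_i^g\|^2-c_i^g$, it follows that
$$c_i-\zeta_{ii}^g\le|c_i-c_i^g|+|e_i^g|+\|P_i^g\xi_i^g\|+\|P_i^g\chi_i^g\|.\tag{10}$$

The $e_i^g$ are independent, bounded and centered, with variance at most $h^{-2}$. So with high probability $\sum_{i,g}|e_i^g|\le2tK/h$.

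For each $g$, divide the vertices $i$ into at most $2^s$ classes according to $(a_i^1,\dots,a_i^{g-1})$. By Lemma 1, whatever the adversary does, $P_i^g$ is constant on each class $V$ and has rank at most $h$. Since $\mathbb E\,\xi_i^g(\xi_i^g)^T\preceq h^{-2}I$,
$$\sum_{i\in V}\|P_i^g\xi_i^g\|^2\le\frac{|V|}{h}+hR_V,\qquad R_V:=\Big\|\sum_{i\in V}\big(\xi_i^g(\xi_i^g)^T-\mathbb E\,\xi_i^g(\xi_i^g)^T\big)\Big\|.$$
Given the earlier groups, $\mathbb ER_V^2\le16|V|$. Hence, by (2),
$$\mathbb E\sum_g\sum_VR_V\le4t\sqrt{2^sK}=o(tK).$$
Thus with high probability $\sum_{i,g}\|P_i^g\xi_i^g\|^2\le2tK/h$, and so $\sum_{i,g}\|P_i^g\xi_i^g\|\le tK\sqrt{2/h}$. The same argument applies to $\chi$. Summing (10) gives
$$\sum_{i,g}\max\{0,\,c_i-\zeta_{ii}^g\}\le6tK/\sqrt h.\tag{11}$$

Let $\epsilon_1:=\epsilon/16$, so that $\epsilon_1^2/2\ge h^{-1/200}$. If $\zeta_{ii}^g<\epsilon_1$ for at most $t/200$ groups, then
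$$w_{ii}^t\ge(\epsilon_1^2/2)^t\,h^{-t/200}\ge\gamma^{1/100},$$
and $(i,i)\in\mathcal C$. A missed vertex with $c_i\ge2\epsilon_1$ therefore contributes at least $t\epsilon_1/200$ to (11). There are at most $1200K/(\epsilon_1\sqrt h)\le\epsilon_1K$ such vertices.

Adding the vertices with $c_i<2\epsilon_1$ and the seeds, we obtain
$$\sum_{i\in\operatorname{miss}(\mathcal C)}c_i\le\epsilon_1K+2\epsilon_1K+s\le\epsilon K/4.\qquad∎$$

## Appendix C: Proof of Theorem 3

**(a)** We place many nearly edge-disjoint copies of one random graph in both $G$ and $H$. Let $r:=\lfloor(n/K)^2/64\rfloor+1$. Choose independent uniformly random injections $f_1,\dots,f_r,f'_1,\dots,f'_r:[K]\to[n]$, and put
$$\Phi_{ab}:=\{(f_a(v),f'_b(v)):v\in[K]\}.$$

Call a two-element set $e\subseteq[K]$ *private for $(a,b)$* if $f_a(e)$ lies in the image of no other $f_{a'}$, and $f'_b(e)$ lies in the image of no other $f'_{b'}$. This fails with probability at most $2(r-1)(K/n)^2\le1/32$. Call $(a,b)$ *good* if at least three quarters of the sets $e$ are private for it. Two applications of Markov's inequality show that, with probability at least $3/4$, at least half of all $(a,b)$ are good.

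For distinct index pairs, $\mathbb E|\Phi_{ab}\cap\Phi_{a'b'}|\le K/n\le1$. We can therefore fix injections for which at least half of the $(a,b)$ are good and these intersections have total size at most $2r^4$.

Draw a template graph from $G(K,\frac12)$. A pair of vertices of $G$ that lies in the image of exactly one $f_a$ copies the corresponding adjacency of the template. Every other adjacency of $G$ is an independent fair coin. Construct $H$ in the same way from the $f'_b$.

For every $(a,b)$, this one distribution is an instance of the model with true pairs $\Phi_{ab}$. It has $p\equiv\frac12$, with $\varrho=1$ on the private sets and $\varrho=0$ on the others.

If $(a,b)$ is good, then $\operatorname{cov}(U)\ge|U|(|U|-1)-K^2/4$. Success on that instance thus forces $|\operatorname{miss}(L)|\le3K/4$, that is, $|L\cap\Phi_{ab}|\ge K/4$. Consequently
$$\frac{r^2K}{16}\le\mathbb E\sum_{a,b}|L\cap\Phi_{ab}|\le\ell+2r^4.$$
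Since $r^2=o(K)$, we get $\ell\ge r^2K/32\ge2^{-17}n^4/K^3$.

**(b)** Let $D$ be the $\pm1$-adjacency matrix of a planted clique instance, with clique order $K=\lceil n^a\rceil$. Draw $A$ from $G(n,\frac12)$ and set $B:=A\circ D$. On the clique $B=A$, and all other adjacencies of the two graphs are independent fair coins.

This is an instance of the model whose core is the clique, with $p\equiv\frac12$ and $\varrho\equiv1$. By Hoeffding's inequality it is $(\frac12,\frac14)$-separated with high probability. Run the assumed algorithm on every tuple of $f(n/K)=o(\log n)$ pairs, and test whether each output gives a clique of order $K$. This takes time $n^{o(\log n)}$ and succeeds with probability at least $\frac34-o(1)$. ∎
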